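# THE LEAST SURFACE OF HIGH GENUS SPANNING A RANDOM POLYGON

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $n$ independent random points, drawn from a bounded probability density on a bounded region of three-dimensional space, be joined into a closed polygon in the order of drawing. We prove that the least area of an orientable surface of genus at most $g$ spanning the polygon, self-intersections being allowed, is with probability one asymptotically proportional to $n^{5/4}g^{-1/2}$, provided that $g$ is large compared with $n\log n$ and small compared with $n^{3/2}/\log n$. The factor of proportionality is an explicit functional of the density multiplied by an absolute constant, which we do not evaluate. A corresponding result holds in every higher dimension. For these curves and this range of genus, it answers the randomized form of Douglas' problem proposed by Beardwood, Halton and Hammersley.

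Plateau's problem asks for the disc of least area bounded by a given closed curve, and Douglas' problem asks the same of a surface with a prescribed number of handles. There is a well-developed existence theory for both ((**6**), (**8**), (**16**)). It does not tell us how much area a given number of handles will save, although for a tangled curve the saving may be very large. Beardwood, Halton and Hammersley (**4**), having found the asymptotic length of the shortest path through many random points, proposed that the least surface bounded by a random curve should be treated in the same way. They foresaw that the difficulty would lie in choosing the random curve and in restricting the topology of the surface. We shall take the simplest curve that their random points provide, leave the genus as a parameter, and find the rate at which genus can be exchanged for area.

Let $k\geqslant3$, and let $P_1,P_2,\ldots$ be independent points of $k$-dimensional Euclidean space with a common density $p$. We always assume that *$p$ is bounded and vanishes outside a bounded set* $\mathfrak E$; it need not be continuous. Let $\Gamma$ be the closed polygon $P_1P_2\ldots P_nP_1$, with directed edges $e_1,\ldots,e_n$. When $k=3$ and the points are uniform in a cube, this is the random knot of Millett (**15**); see also (**9**).

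By a *surface* we mean a piecewise affine map into our space of a compact oriented triangulated surface, the area being counted with multiplicity. It *spans* $\Gamma$ if it is connected and has a single boundary curve, which describes $\Gamma$ once and monotonically. We write $a(n,g)$ for the infimum of the areas of the spanning surfaces of genus at most $g$.

For a point $P$ and a unit vector $u$, put

$$\rho(P,u)=\int_0^\infty\!\!\int_0^\infty p(P-su)\,p(P+tu)\,(s+t)^{k-1}\,ds\,dt. \tag{1}$$

Thus $\rho\,dP\,du$ is the expected length that one edge contributes to the element of volume $dP$ and the element of solid angle $du$. Put also

$$d=k-1,\qquad q=1-\frac1{3d}.$$

Let $g=g(n)$ be any sequence of integers such that

$$\frac{g}{n\log n}\to\infty,\qquad\text{and}\qquad \frac{g\log n}{n^{3/2}}\to0\quad(k=3),\qquad \frac{g}{n^{k/(k-1)}}\to0\quad(k\geqslant4). \tag{2}$$

Our main result is that *there is a finite positive constant $b_k$, depending only on $k$, such that under* (2), *with probability one,*

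$$\lim_{n\to\infty}\;g^{1/2}\,n^{-3q/2}\,a(n,g)=b_k\left(\iint\rho^{\,q}\,dP\,du\right)^{3/2}. \tag{3}$$

In ordinary space $q=\frac56$, and the area is of order $n^{5/4}g^{-1/2}$. In every dimension, so long as we stay within (2), it takes four times as many handles to halve the area.

The formula simplifies when the points are uniformly distributed over a three-dimensional convex body of volume $V$. If $P$ divides the chord of direction $u$ into parts $s$ and $t$, then $\rho=\{(s+t)^4-s^4-t^4\}/12V^2$. The integral in (3) is therefore a fixed multiple of $V^{-5/3}$ times the integral, over all lines, of the $\frac{13}3$th power of the chord. The integral of $|P-P'|^{1/3}$ over pairs of points of the body is a fixed multiple of the same integral over lines. Hence, writing $\mathscr E$ for expectation, we have under (2), with probability one,

$$a(n,g)\sim b'\,n^{5/4}\,(V/g)^{1/2}\,\bigl(\mathscr E|P_1-P_2|^{1/3}\bigr)^{3/2}, \tag{4}$$

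where $b'$ is an absolute constant. Unlike the length of the shortest path, the least area depends on the shape of the region, but only through this one moment.

The exponents have a simple explanation. An economical surface consists of narrow ribbons, each stretched between two edges that run in nearly opposite directions. A ribbon of length $\tau$ and width $r$ needs two edges that agree within $r$ in position and within $r/\tau$ in direction. An edge can expect such a partner when $nr^d(r/\tau)^d$ is about 1. The genus is then of order $n/\tau$ and the area of order $nr$, and elimination of $r$ and $\tau$ gives the powers in (3).

The closest earlier work is that of Manin (**14**), who placed no restriction on the genus. For points uniform in a cube he found the expected least area to be of order $(n\log n)^{1/2}$ when $k=3$, and of order $n^{1-1/d}$ when $k\geqslant4$, thus extending the matching theorem of Ajtai, Komlós and Tusnády (**1**). These are just the orders that (3) would give at the upper limits in (2). By Manin's lower bound, therefore, (3) fails for the cube if $g$ exceeds those limits by a factor tending to infinity. We know of no published estimate of $a(n,g)$ in the range (2), even as to order of magnitude. There is an analogous question for a random word in a free group, where there is genus but no area, and it has been studied by Calegari and Walker (**5**).

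Several matters remain open. We have no numerical value for $b_k$. We do not claim that the lower limit in (2) is best possible; its logarithm comes only from our treatment of the corners of $\Gamma$. We have not treated one-sided surfaces, or surfaces required to be free from self-intersection.

We now fix the notation and sketch the argument, leaving the proofs to the Appendix. The letter $C$ denotes constants which, unless we say otherwise, depend only on $k$ and $p$. The symbols $o$ and $O$ refer to $n\to\infty$ with the auxiliary parameters fixed. Instead of limiting the genus we charge for it, and put

$$F=F(n,\lambda)=\inf\,(\text{area}+2\lambda\times\text{genus}), \tag{5}$$

taken over all spanning surfaces. Given $\lambda=\lambda(n)$, we define $r$ and $\tau$ by

$$r\tau=\lambda,\qquad nr^{2d}=\tau^d,\qquad\text{so that}\quad nr=\lambda^{1/3}n^q; \tag{6}$$

and we assume throughout that

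$$\tau\log n\to0,\qquad r/\tau\to0,\qquad\text{and, if }k=3,\quad(r/\tau)^2\log n\to0. \tag{7}$$

These conditions hold, for instance, when $\tau=n^{-1/2d}$. They imply $r\geqslant n^{-1/d}$ for large $n$, and $nr^2/\log n\to\infty$. The substance of the paper is the relation

$$\mathscr EF\sim\kappa I\,nr,\qquad I=2^{q-1}\iint\rho^{\,q}\,dP\,du, \tag{8}$$

where $\kappa$ is defined in (14) below.

A *chain* is a finite integer combination of directed segments $[A,B]$ or of oriented triangles $[A,B,B']$. Interchanging two vertices changes the sign, and a term with a repeated vertex is zero. No other identification is made, so that subdividing a segment alters it by the boundary of a triangle of zero area. The *weight* of a chain of triangles is the sum of $(\text{area}+\lambda)$ over its terms, counted with multiplicity after cancellation. For a closed chain of segments $Z$, we write $\operatorname{wt}(Z)$ for the infimum of the weights of the chains with boundary $Z$. This is subadditive in $Z$.

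Call one coordinate $z$ the height, and write points as $(z,y)$. A line which is not horizontal has an equation $y=x+zv$, where $x$ and the slope $v$ are $d$-vectors. The probability that an edge passes right across the slab $z_0\leqslant z\leqslant z_1$, along a line in $dx\,dv$, is $f\,dx\,dv$, where

$$f=2\iint_{s<z_0,\;t>z_1}p(s,x+sv)\,p(t,x+tv)\,(t-s)^d\,ds\,dt. \tag{9}$$

Such an edge is equally likely to ascend or descend. We write $f_z$ for $f$ when $z_0=z_1=z$. Both are bounded, and $|f-f_z|\leqslant C(z_1-z_0)$ for $z$ in the slab.

Let $L_v$ be the positive definite matrix for which $|L_vy|$ is the area of the parallelogram on $(1,v)$ and $(0,y)$. Its eigenvalues are at least 1, and $\Delta_v=(\det L_v)^2=(1+|v|^2)^{d-1}$. If $u$ is the direction of $(1,v)$, then $f_z=2(1+|v|^2)^{-(d+2)/2}\rho$ and $du=(1+|v|^2)^{-(d+1)/2}dv$. It follows that

$$\iiint f_z^{\,q}\,\Delta_v^{1-q}\,dz\,dx\,dv=I. \tag{10}$$

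We also obtain $I$ if we confine $v$ to $[-1,1]^d$ and sum over the $k$ choices of the height.

Next we describe the problem that determines $\kappa$. A *pairing* $\mu$ of a finite set is a family of $|\mu|$ disjoint pairs, not necessarily exhausting it. When two pairings are superposed they form paths and cycles, a common pair counting as a cycle of length two. We put

$$D(\mu,\mu')=\tfrac12(|\mu|+|\mu'|)-(\text{number of cycles}). \tag{11}$$

A *particle* $\alpha$ is a point moving uniformly in $d$ dimensions, $\alpha_t=x+tv$, and carrying a sign. Let $\omega$ be a finite set of particles and $T$ a positive integer. A *plan* is a sequence $\mu_0,\ldots,\mu_{T-1}$ of pairings of $\omega$, in which every pair $(\alpha,\beta)$ of $\mu_t$ consists of a positive and a negative particle and has *width*

$$c=\max\,(|\alpha_t-\beta_t|,\;|\alpha_{t+1}-\beta_{t+1}|)\leqslant1.$$

Let $U$ be the number of particles, plus the number of occasions on which a particle is left unpaired by some $\mu_t$. The *cost* of the plan is

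$$\sum c+\sum_{t=1}^{T-1}D(\mu_{t-1},\mu_t)+KU, \tag{12}$$

where the first sum is over all pairs of all the $\mu_t$. Here $K\geqslant1$ depends only on $k$, and will be fixed in Lemma 10.

Given a point $y_0$ of the unit cube, let $\hat y$ be the result of rounding $y$ downwards, in each coordinate, to the lattice $y_0+\mathbb Z^d$. The *rounded step* of $\alpha$ at time $t$ is the segment from $(t,\hat\alpha_t)$ to $(t+1,\hat\alpha_{t+1})$. For two distinct such segments $\sigma,\sigma'$, let $\Theta(\sigma,\sigma')$ be the number of pairs in the plan whose positive member has rounded step $\sigma$ and whose negative member has rounded step $\sigma'$, less the number for which the reverse is true. Let $\|\Theta\|$ be the sum of $|\Theta(\sigma,\sigma')|$ over unordered pairs. For $0<\eta\leqslant1$ we define, as minima over all plans,

$$\Phi(\omega)=\min\,(\text{cost}+K\|\Theta\|),\qquad\Psi(\omega)=\min\Bigl(\text{cost}+2dK\sum_{c>\eta}c\Bigr). \tag{13}$$

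Let $X\geqslant T$ and $1/\theta$ be positive integers. We write $\omega(m,\theta)$ for a Poisson process of particles with intensity $m$ on the set $[0,X)^d\times[0,\theta)^d$ of values of $(x,v)$, the signs being independent and equally likely. Then

$$\varphi(m)=\inf_{X,T,y_0}\frac{\mathscr E\Phi(\omega(m,1))}{TX^d},\qquad\kappa=\liminf_{m\to\infty}m^{-q}\varphi(m). \tag{14}$$

To apply this to $\Gamma$, we divide a bounded rectangle $\mathfrak W$ of $(z,x,v)$-space, with integer corners, into *blocks*. A block is the product of a slab of thickness $h$ and a cube $Q$ of side $h$ in $(x,v)$-space. In a given block, $f$ means (9) for its slab, $|Q|$ is the measure of $Q$, and $L,\Delta$ are the values of $L_v,\Delta_v$ at the centre. As $h\to0$, both $f$ and its mean over $Q$ tend to $f_z$ in $L^1(\mathfrak W)$. Given $\delta>0$ and an origin $z_*$, we use in the block the coordinates

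$$t=(z-z_*)/\delta\tau,\qquad\tilde y=\delta Ly/r. \tag{15}$$

By (6), they multiply the measure of a set of lines by $n\Delta\delta^{3d}$.

For each interval $iT\leqslant t\leqslant(i+1)T$ inside the slab, describe a line by its position at $t=iT$ and its slope, both in the coordinates (15), and tile the space of lines by translates of $[0,X)^d\times[0,\theta)^d$. Such an interval, together with a cell of the tiling that lies within $Q$, is a *box* $B$. The edges that cross the whole slab along a line of the cell form a set of particles $\omega_B$, the ascending ones being positive. We identify the cell with $[0,X)^d\times[0,\theta)^d$ by subtracting a linear function of $t$. Whenever $\Phi$ is used, we take $\theta=1$ and the translates by $X\mathbb Z^d\times\mathbb Z^d$, so that this subtraction commutes with rounding.

The proof of (8) runs as follows. A horizontal section of a spanning surface pairs the ascending edges with the descending ones. The area controls the widths of the pairs, and the genus controls the changes in the pairing as the section rises (Lemma 2). Thus a surface gives a plan in every box, and this leads to the lower bound (Lemma 7). Conversely, plans in the boxes give ribbons which span nearly all of $\Gamma$. What is left is rounded to a lattice, and is then filled by a succession of lattices on which oppositely directed edges cancel (Lemmas 8–10).

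The main obstacle is that the positive members of the pairs might lie systematically to one side of the negative members. Plans in neighbouring boxes could then not be joined cheaply; $\Theta$ measures this tendency. A similar difficulty is familiar in the matching of two random samples (**3**). Here it can be overcome, because keeping together two particles whose velocities differ by $w$ costs at a rate proportional to $\sqrt w$, whereas the chance that a random partition separates the two velocities is proportional to $w$. We can therefore split the velocities into narrow independent classes at negligible expense, and the tendencies of the different classes cancel (Lemma 5).

Some of the tools are borrowed. The use of Poisson processes in small boxes goes back to (**4**), and sections were used for lower bounds in (**14**). Counting the genus by the cycles of a pairing is a standard device, as in (**7**). Matchings with a charge for each change are studied algorithmically in (**12**). Cancellation on successive scales is usual in random matching ((**1**), (**3**)), the projection on a lattice comes from (**11**), and the passage from real to integer coefficients in Lemma 8 is a discrete form of a result in (**10**).

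## APPENDIX

LEMMA 1. (i) *At most $2D(\mu,\mu')$ pairs of $\mu$ are absent from $\mu'$.* (ii) *If the underlying set is divided into classes, and the pairs joining different classes are deleted from both pairings, then $D$ does not increase, and it becomes a sum of non-negative contributions from the classes.* (iii) *Deleting one pair from one pairing increases $D$ by at most $\frac12$.*

A path of $j$ pairs contributes $\frac12j$ to $D$. A cycle of $2j$ pairs contributes $j-1$, which is at least $\frac12j$ unless the cycle is a common pair. This gives (i) and (iii). For (ii), a cycle that meets two classes loses at least two pairs, and a cycle within one class is unchanged.

LEMMA 2. *Let a surface of genus $g$ span $\Gamma$. Let $z_0<\ldots<z_s$ be heights not taken at any vertex of its triangulation, the first being below $\Gamma$ and the last above. The arcs of the section at height $z_i$ define a pairing $\mu_i$ of the ascending with the descending edges that cross this height. Cut the surface along all these arcs, and let $\nu'$ be the number of resulting boundary curves which are not the only boundary curve of their component. Then*

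$$\nu'+\sum_{i=1}^sD(\mu_{i-1},\mu_i)\leqslant2g+n. \tag{2·1}$$

On the abstract surface, a section consists of disjoint arcs and closed curves. Orient it as part of the boundary of the set below it. Each arc then begins on an ascending edge and ends on a descending one.

Let $N=\sum|\mu_i|$. The cut surface has Euler characteristic $1-2g+N$. Suppose it has $\nu$ boundary curves. A component with one boundary curve has characteristic at most 1, a component with several has characteristic at most 0, and there is no closed component. Hence $1-2g+N\leqslant\nu-\nu'$.

At most $n$ of the boundary curves contain a corner of $\Gamma$. Each of the others consists alternately of arcs and of portions of edges running between two consecutive heights. These curves correspond exactly to the cycles counted in the terms $D(\mu_{i-1},\mu_i)$. Therefore $\sum D\leqslant N-(\nu-n)$, and (2·1) follows.

LEMMA 3. *Let the corners of $\Gamma$ be distinct. Let $\Sigma$ be a surface, not necessarily connected, with Euler characteristic $\chi$ and no closed component, whose boundary consists of $N$ straight sides. If $\partial\Sigma$ is the chain formed by these sides, then*

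$$F\leqslant\operatorname{area}(\Sigma)+\lambda(1-\chi+3N)+9\operatorname{wt}(\Gamma-\partial\Sigma). \tag{3·1}$$

Take a chain with boundary $\Gamma-\partial\Sigma$, and adjoin its triangles to $\Sigma$ as separate discs. Let $N'$ be the total number of sides. All but $n$ of them fall into oppositely directed pairs, and we glue each pair together. The result is an oriented surface whose boundary has one side for each edge of $\Gamma$. Since the corners are distinct, these sides form a single curve.

Each gluing lowers the characteristic by at most 1. There are at most $N'$ closed components, each of characteristic at most 2, and we discard them. The remaining component spans $\Gamma$, and its genus satisfies $1-2g\geqslant\chi-3N'$. Each triangle adds 3 to $N'$, which gives (3·1).

LEMMA 4. $\kappa>0$.

For any integer $s\geqslant2$, on combining the terms $t$ and $s+1-t$, we have

$$\sum_{t=1}^s|x+tv|\geqslant\lfloor s^2/4\rfloor\,|v|\geqslant\tfrac15s^2|v|. \tag{4·1}$$

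Let $m>1$ and $s=\lceil m^{1/3d}\rceil$, and consider a stretch of $s$ consecutive pairings in a plan for $\omega(m,1)$. Call a particle crowded if the sum of its distances from some other particle at these $s$ times is at most $\epsilon$. By (4·1) the two velocities then differ by at most $5\epsilon/s^2$, and the initial positions by at most $6\epsilon/s$. The expected number of crowded particles is therefore at most $C\epsilon^{2d}mX^d$, with $C$ depending only on $k$. Choose $\epsilon\leqslant\frac12$ so that $C\epsilon^{2d}\leqslant\frac12$.

A particle that is not crowded is either unpaired at some time of the stretch, or changes its partner, or keeps one partner with total width exceeding $\epsilon$. By Lemma 1 (i), it accounts in each case for at least $\frac12\epsilon$ of the cost. There are $\lfloor T/s\rfloor$ disjoint stretches, and every particle costs a further $K$. Hence $\mathscr E\Phi\geqslant\frac14\epsilon\,mX^dT/s$, so that $\kappa\geqslant\frac14\epsilon$.

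LEMMA 5. *For all admissible $m,X,T,\theta,\eta$,*

$$\varphi(m)\leqslant\frac{\mathscr E\Psi(\omega(m,\theta))}{TX^d\theta^d}+C\{\eta m\theta^{d/2}+(\eta m)^{1/2}\}. \tag{5·1}$$

Divide the cube of velocities into $\theta^{-d}$ cubes of side $\theta$. This splits $\omega(m,1)$ into independent processes $\omega_i$. Each is a copy of $\omega(m,\theta)$ with a constant added to the velocities, which does not affect $\Psi$. For each $i$ choose, independently and uniformly at random, one of the plans that attain $\Psi(\omega_i)$. The union of these is a plan for $\omega(m,1)$, whose cost is the sum of their costs. Take $y_0$ uniformly at random, independently of the rest. We have to estimate $\mathscr E\|\Theta\|$.

The members of a pair of width $c$ have different rounded steps with probability at most $2dc$. The contribution of the pairs with $c>\eta$ is therefore covered by the last term in the definition of $\Psi$.

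Now fix $y_0$, and let $\Theta_i$ be the contribution of the pairs of $\omega_i$ with $c\leqslant\eta$. Reversing all the signs in $\omega_i$ preserves its distribution and the set of minimizing plans, and changes the sign of $\Theta_i$. Thus the $\Theta_i$ are independent and have mean zero.

A pair contributing to $\Theta_i(\sigma,\sigma')$ has a member whose rounded step is $\sigma$ and which, at one end of this step, is within $\eta$ of the boundary of its lattice cell. The number of such particles in $\omega_i$ is a Poisson variable with mean at most $\nu=4d\eta m\theta^d$. Hence

$$\mathscr E\Bigl|\sum_i\Theta_i(\sigma,\sigma')\Bigr|\leqslant\{\theta^{-d}(\nu^2+\nu)\}^{1/2}\leqslant C\{\eta m\theta^{d/2}+(\eta m)^{1/2}\}.$$

Since $X\geqslant T$ and $\eta\leqslant1$, at most $CTX^d$ pairs $(\sigma,\sigma')$ can occur. We sum over them, and choose a value of $y_0$ which does no worse than the average.

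LEMMA 6. *Fix a block, the parameters $\delta,X,T,\theta,\eta,y_0$, and a number $\bar f\geqslant0$. Put $m=\bar f/\Delta\delta^{3d}$, and let $\Xi$ stand for $\Phi$ or $\Psi$. Then, the sum being over the boxes of the block,*

$$\left|\frac\lambda{nr}\,\mathscr E\sum_B\Xi(\omega_B)-h|Q|\Delta\delta^{3d-1}\,\frac{\mathscr E\Xi(\omega(m,\theta))}{TX^d\theta^d}\right|\leqslant\frac{Ch}\delta\int_Q|f-\bar f|\,dx\,dv+o(1), \tag{6·1}$$

*uniformly in $z_*$ and in the position of the tiling.*

We use Theorem 2 of Arratia, Goldstein and Gordon (**2**). Suppose that each of a family of indicator variables $Y_i$ is independent of all those outside a neighbourhood of $i$, which includes $i$. Let $B_1=\sum\mathscr EY_i\,\mathscr EY_j$, summed over ordered pairs of neighbours, and $B_2=\sum\mathscr E(Y_iY_j)$, summed over ordered pairs of distinct neighbours. Then the family is within $4(B_1+B_2)$, in total variation, of a family of independent Poisson variables with the same means.

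Partition a box finely, and apply this to the events that a given edge belongs to $\omega_B$ with a given sign and in a given part. Two events are neighbours if their edges are equal or adjacent. An edge belongs to $\omega_B$ with probability $O(1/n)$, so $B_1=O(1/n)$. Given $P_1$ and $P_2$, the slope of $P_2P_3$ has a bounded density; and the slopes in a box fill a set of measure $O((r/\tau)^d)$. So $B_2=O((r/\tau)^d)$. These bounds do not depend on the partition. Hence $\omega_B$ is within $o(1)$, in total variation, of a Poisson process with intensity $f/\Delta\delta^{3d}$ and random signs.

By Lemma 1 (iii), adding or removing one particle changes $\Xi$ by at most $CT$. The number of particles in $\omega_B$ has bounded mean square. We may therefore replace $\omega_B$ by the Poisson process with an error $o(1)$ in $\mathscr E\Xi$. We may then replace this process by $\omega(m,\theta)$, with an error at most $CTn\int|f-\bar f|\,dx\,dv$, integrated over the cell.

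The diameter of a cell in $(x,v)$-space tends to zero. So there are asymptotically $h/T\delta\tau$ intervals in the slab, each having asymptotically $n\Delta\delta^{3d}|Q|/X^d\theta^d$ cells. Since $\lambda/nr=\tau/n$, we obtain (6·1).

LEMMA 7. $\displaystyle\liminf_{n\to\infty}\mathscr EF/nr\geqslant\kappa I$.

Fix the height coordinate, a rectangle $\mathfrak W$, and a finite $\kappa'<\kappa$. In this proof $C$ may also depend on $\mathfrak W$ and $\kappa'$. Let $C_0$ bound the norm of $L_v$ on $\mathfrak W$, and take an integer $N\geqslant2C_0$.

We first choose the scales. Put $R_1=1$. For $i=1,\ldots,N$, let $\theta_i=1/NR_i$, let $S_i$ be a set of $N/\theta_i$ distinct powers of $\frac12$, all less than $\theta_i$, and let $R_{i+1}=1/\min S_i$. Choose $i$ uniformly at random, and then $\delta$ uniformly from $S_i$. Put $R=R_i$, $\theta=\theta_i$ and $\eta=2C_0R\delta\leqslant1$. Define

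$$H(\xi,w)=\min(1/\delta,\xi)\,1\{\xi>R\}+\theta^{-1}\min(1/\delta,\delta w).$$

Since $R_{i+1}\geqslant2R_i$, the sum of $\min(R_{i+1},\xi)$ over those $i$ with $R_i<\xi$ is at most $3\xi$. The sum of $\min(1/\delta,\delta w)$ over all powers of $\frac12$ is at most $4\sqrt w$. Hence, for all $\xi,w\geqslant0$,

$$\text{the mean of }H(\xi,w)\text{ is at most }(3\xi+4\sqrt w)/N. \tag{7·1}$$

Put $M=NR_{N+1}$, so that always $\delta\geqslant N/M$. Take $T=M$ and $X=M^4$, and let $\zeta\leqslant M^{-3}$ be a power of $\frac12$. Divide $\mathfrak W$ into blocks, and let $\bar f$ be the mean of $f$ over $Q$. We take $h\leqslant1/M$ so small that three conditions hold: $|Ly|\leqslant(1+1/N)|L_vy|$ for every slope $v$ of a block; the first terms on the right of (6·1) have sum at most $1/N$; and $\sum h|Q|\bar f^{\,q}\Delta^{1-q}$ is within $1/N$ of the integral (10) taken over $\mathfrak W$. Finally, choose $z_*$ uniformly in $[0,\tau)$, and give the tilings independent uniformly random translations.

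Now fix $\Gamma$ and a spanning surface, of area $A$ and genus $g$, and put

$$G=\{A+\lambda(2g+n)\}/nr.$$

Call the heights $z_*+j\zeta\tau$ *fine*, and the heights $z_*+j\delta\tau$ *coarse*. Almost surely Lemma 2 applies to both families. Consider an arc of the section at a fine height, with ends $y,y'$ on edges of slopes $v,v'$, the first edge being the ascending one. Write

$$l=\frac{\text{length of the arc}}r,\qquad\xi=\frac{|y-y'|}r\leqslant l,\qquad\xi^*=\frac{|L_v(y-y')|}r,\qquad w=\frac{\tau|v-v'|}r.$$

For any function $\psi$ of an arc, let $\langle\psi\rangle$ be $\zeta\tau/n$ times the sum of $\psi$ over all such arcs, averaged over $z_*$. A condition after a semicolon restricts the sum. Clearly $\langle1\rangle\leqslant C$. The integral of the length of a section with respect to its height is at most $A$, so that

$$\langle l\rangle\leqslant A/nr. \tag{7·2}$$

Call an arc *steady* if the same two edges are joined at the next fine height, and the closed curve formed by the two arcs and the two edges is the whole boundary of its component in Lemma 2. By Lemmas 1 (i) and 2, at most $2(2g+n)$ arcs are not steady. For the same reason there are at most $2(2g+n)$ maximal sequences of arcs, at consecutive fine heights, joining the same two edges. Every steady arc belongs to such a sequence with $s\geqslant2$ members. For this sequence (4·1) gives

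$$s\zeta\sqrt w\leqslant\bigl(5\zeta\textstyle\sum\xi\bigr)^{1/2}\leqslant\tfrac54+\zeta\sum\xi.$$

Therefore

$$\langle1;\text{not steady}\rangle\leqslant2\zeta G,\qquad\langle\sqrt w;\text{steady}\rangle\leqslant3G. \tag{7·3}$$

Call a steady arc *good* if $w\leqslant M^2$, if $l\leqslant M$ both for it and for its successor, and if neither of its edges has an end in the slab of thickness $h$ containing the arc. By (7·2) and (7·3),

$$\langle1;\text{not good}\rangle\leqslant(2\zeta+5/M)G+2h\leqslant C(G+1)/M. \tag{7·4}$$

For good arcs we can sharpen (7·2). The area of a surface is at least the norm of the bivector $\frac12\oint P\wedge dP$ taken round its boundary. Apply this to the component belonging to a good arc with $v$ in the range of $\mathfrak W$. Replacing the two arcs by their chords alters the bivector by at most $CM^2r^2$. The two chords differ by a vector of length at most $\zeta M^2r$. Hence the component has area at least $\zeta\lambda(\xi^*-C\zeta M^2)-CM^2r^2$. Different arcs give different components, and $r^2/\lambda\to0$. So, summing over these arcs only,

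$$\langle\xi^*;\text{good}\rangle\leqslant A/nr+C/N+o(1). \tag{7·5}$$

We now make a plan in each box $B$. For each step we take the pairing at the coarse height where the step begins. We retain a pair if both its edges belong to $\omega_B$, its arc is good, and its width is at most 1. For a given interval the sets $\omega_B$ are disjoint. By Lemma 2, applied to the coarse heights, and Lemma 1 (ii) and (iii), the terms $D$ of all these plans have sum at most $2g+n+\sum U$.

Consider a good arc at a coarse height, one of whose edges belongs to $\omega_B$. In the coordinates (15) its ends are at distance at most $C_0\delta\xi$, and the slopes differ by at most $C_0\delta^2w$. The probability that the random tiling separates the two lines is therefore at most

$$C\theta^{-1}\min(1,\delta^2w)+C(\delta\xi+T\delta^2w)/X\leqslant C\delta H(\xi,w)+C/M.$$

Also $c\leqslant C_0\delta\xi+C_0\delta^2w$. On considering which of these two terms is the greater, we see that

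$$\min(1,c)\,1\{c>\eta\}\leqslant C\delta H(\xi,w).$$

This bounds both the extra charge in $\Psi$ and the loss from rejecting a pair with $c>1$. If the pair is retained, its width is at most $(1+1/N)\delta\xi^*+C\delta H(\xi,w)$.

An arc that is not good adds at most 2 to $\sum U$. The total number of particles in all the boxes is at most $Cn/T\delta\tau\leqslant Cn/N\tau$. Given the fine heights, each is coarse with probability $\zeta/\delta$; so a charge $\psi$ on each arc at a coarse height contributes $\langle\psi\rangle/\delta$ to the mean of $(\lambda/nr)\sum\Psi$. We collect these estimates, average over all the auxiliary choices, and use (7·1)–(7·5). The result is

$$\text{the mean of }\frac\lambda{nr}\sum_B\Psi(\omega_B)\text{ is at most }G+C(G+1)/N+o(1). \tag{7·6}$$

Neither the left-hand side nor the term $o(1)$ depends on the surface. We may thus replace $G$ by its infimum $F/nr+\tau$, and take expectations over $\Gamma$.

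Apply Lemmas 6 and 5 to the left-hand side. By (14), $\varphi(m)\geqslant\kappa'm^q-C$ for all $m\geqslant0$. With $m=\bar f/\Delta\delta^{3d}$ we have $\Delta\delta^{3d-1}m^q=\bar f^{\,q}\Delta^{1-q}$; and, because $d\geqslant2$,

$$\Delta\delta^{3d-1}\{1+\eta m\theta^{d/2}+(\eta m)^{1/2}\}\leqslant C(R\theta+\delta)\leqslant C/N.$$

Consequently

$$\kappa'\iiint_{\mathfrak W}f_z^{\,q}\Delta_v^{1-q}\,dz\,dx\,dv\leqslant(1+C/N)\liminf_{n\to\infty}\frac{\mathscr EF}{nr}+\frac CN.$$

Let $N\to\infty$, then let $\mathfrak W$ exhaust the space, and then let $\kappa'\to\kappa$. The lemma follows from (10).

LEMMA 8. *Divide space into cubes of side $\ell$ centred at the points of $\ell\mathbb Z^k$. Let $\Pi_\ell\Gamma$ be the closed path through the centres of the cubes successively visited by $\Gamma$. If $\ell=\sqrt\lambda$, then $\mathscr E\operatorname{wt}(\Pi_\ell\Gamma)=o(nr)$.*

Call a function $Y$ of a directed edge *odd* if it changes sign when the edge is reversed. Then $\mathscr EY(e_1)=0$, and edges that are not adjacent are independent. Hence

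$$\mathscr E\Bigl|\sum_iY(e_i)\Bigr|\leqslant\{3n\,\mathscr EY(e_1)^2\}^{1/2}. \tag{8·1}$$

For $\sqrt\lambda\leqslant\ell\leqslant C$, call a polygonal path an *$\ell$-copy* of an edge $e$ if its vertices can be labelled by points of $e$ in the following way. The labels run in order from one end of $e$ to the other, each is within $C\ell$ of its vertex and of the next label, and at most $C$ of them lie in any length $\ell$.

Given two $\ell$-copies $A_0A_1\ldots$ and $A'_0A'_1\ldots$, advance repeatedly along the one whose next label comes first, adding the triangle $[A_i,A_{i+1},A'_j]$ or $-[A'_j,A'_{j+1},A_i]$ accordingly. We get at most $C/\ell$ triangles, each of diameter at most $C\ell$ and none repeated more than $C$ times. Their boundary is the difference of the two paths, together with the two segments joining their ends. These end segments cancel between consecutive edges, provided each system of copies forms a closed polygon. We make the construction for one direction of $e$, chosen by a fixed rule, and take its negative for the other. The coefficients are then odd functions of $e$.

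Suppose that the triangles belong to a fixed list of $O(\ell^{-k})$. By (8·1) and Cauchy's inequality, their sum over all edges has expected weight

$$O\{\ell^2(n\ell^{-1}\ell^{-k})^{1/2}\}=O(n^{1/2}\ell^{(3-k)/2}). \tag{8·2}$$

When $\ell=\sqrt\lambda$ this is $O\{nr\,(r/\tau)^{(3d-2)/4}\}=o(nr)$, by (6).

If $k\geqslant4$, we apply this to $\Pi_\ell\Gamma$ and $\Pi_{2\ell}\Gamma$ for $\ell=\sqrt\lambda,2\sqrt\lambda,\ldots$, until $\mathfrak E$ lies in a single cube. The bounds (8·2) decrease geometrically, and the lemma follows.

Let $k=3$ and $\ell=\sqrt\lambda$. Each square of the lattice $\ell\mathbb Z^3$ is pierced by one edge of the system of cubes. To a triangle in general position assign the sum of the lattice squares, each with coefficient equal to the signed number of intersections of its piercing edge with the triangle. The triangle meets any face of a cube in at most a segment, whose two ends count with opposite signs. The boundary of this sum is therefore $\Pi_\ell$ of the perimeter of the triangle.

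Apply this to the triangle with base $e$ and apex uniformly distributed in a fixed ball containing $\mathfrak E$, and average over the apex. We obtain a real combination $Y(e)$ of squares, odd in $e$, and $\sum Y(e_i)$ has boundary $\Pi_\ell\Gamma$.

If a square is at distance $s$ from the line of $e$, it can receive a coefficient only when the apex lies in a wedge about this line of angle $C\min(1,\ell/s)$. The probability that the line of $P_1P_2$ passes within $s$ of a given point $P$ is at most $Cs^2\mathscr E|P_1-P|^{-2}\leqslant Cs^2$. Hence each coefficient of $Y(e_1)$ has mean square at most $C\ell^2\log n$. Only $C\ell^{-3}$ squares occur. By (8·1), the absolute values of the coefficients of $\sum Y(e_i)$ have expected sum at most $C\lambda^{-1}(n\log n)^{1/2}$.

It remains to make the coefficients integers. Write $\sum Y(e_i)=Y_0+\partial\psi$, where $Y_0$ is an integer combination of squares with the same boundary, and $\psi$ is a finite real combination of lattice cubes. Replace $\psi$ by $\lfloor\psi+s\rfloor$, with a single $s$ uniform in $[0,1)$. The coefficient of each square is thereby rounded up or down without change of mean, and so without change of mean absolute value. Each square has weight $3\lambda$. Thus $\mathscr E\operatorname{wt}(\Pi_\ell\Gamma)\leqslant C(n\log n)^{1/2}$, which is $o(nr)$ by (7).

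For the next two lemmas we make the following arrangement. For each of the $k$ choices of height, take a rectangle $\mathfrak W$ in which $v$ ranges over $[-1,1]^d$, and which is large enough in $z$ and $x$ to contain every edge with such a slope. Divide these rectangles into blocks. Almost surely each edge belongs to just one rectangle, and the slabs cut it into $O(1)$ *pieces*, each lying in one block.

Give each block a fixed value of $\delta$, and choose $z_*$ so that the faces of its slab do not correspond to dyadic rational values of $t$. Almost surely the corners of $\Gamma$ do not either. Subdivide each piece at the integer values of $t$, and round the new vertices to $y_0+\mathbb Z^d$ in the coordinates (15), leaving the ends of the piece fixed. Call the resulting closed polygon $\hat\Gamma$.

LEMMA 9. *The sum being over the blocks,*

$$\limsup_{n\to\infty}\frac{\mathscr E\operatorname{wt}(\hat\Gamma)}{nr}\leqslant C\sum h|Q|\,\delta^{3d/2-1}.$$

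In a given block put $\delta_j=2^{-j}\delta$, and let $J$ be the last $j$ with $r/\delta_j\leqslant\delta_j\tau$. Then $J=O(\log n)$. For $0\leqslant j\leqslant J$, form the $j$th version of a piece by subdividing the original piece at the times $2^{-j}\mathbb Z$ and rounding the new vertices to $y_0+2^j\mathbb Z^d$. The versions with $j=0$ make up $\hat\Gamma$.

Let $[A,B]$ be a complete step of the $j$th version, and let $A',E',B'$ be the corresponding three vertices of the next. The *tile*

$$[A,B,E']+[A,E',A']+[B,B',E']$$

has boundary $[A,B]-[A',E']-[E',B']+[B,B']-[A,A']$. Its vertices lie within $Cr/\delta_j$ of a segment of length $C\delta_j\tau$, so its weight is at most $C\lambda$. The difference of two successive versions of a piece is the boundary of its tiles together with at most two closed polygons at its ends. Each of these has at most four sides and is filled with weight at most $C\lambda$. The end polygons for all pieces and all $j$ have total weight $O(\lambda n\log n)$, which is $o(nr)$ by (7).

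The tiles cancel. The lines that give rise to a particular step $[A,B]$ form a set of measure $1/n\Delta\delta_j^{3d}$ and of diameter at most $Cr/\delta_j^2\tau$. Let $Q_j$ be the neighbourhood of $Q$ with this last radius. Then $|Q_j|\leqslant C$, and $|Q_j|\to|Q|$ for each fixed $j$. For each of the at most $h/\delta_j\tau$ intervals of time there are at most $Cn\delta_j^{3d}|Q_j|$ possible steps, and for each step at most $C$ possible tiles.

A given edge uses a given tile, with one sign or the other, with probability at most $C/n\delta_j^{3d}$. By (8·1), the total coefficient of that tile has mean absolute value at most $C\delta_j^{-3d/2}$. The tiles of stage $j$ thus have expected weight at most

$$C\,nr\,h|Q_j|\,\delta_j^{3d/2-1}.$$

Summing over $j$ and over the blocks, and using dominated convergence, we get the bound stated.

The final versions of the pieces of an edge together form a $\sqrt\lambda$-copy of it. We join the polygon formed by these copies to $\Pi_{\sqrt\lambda}\Gamma$ as in Lemma 8. For each edge, $O(1)$ triangles have an end of a piece as a vertex, and these have total weight $O(\lambda n)=o(nr)$. The others belong to a fixed list of $O(\lambda^{-k/2})$ triangles, so (8·2) applies to them. Lemma 8 now completes the proof.

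LEMMA 10. *If $K$ is large enough, depending only on $k$, then for every $m\geqslant1$*

$$\limsup_{n\to\infty}\mathscr EF/nr\leqslant I\,m^{-q}\varphi(m)+Cm^{-1/3}. \tag{10·1}$$

*Consequently $\kappa$ is finite, and* (8) *holds.*

Fix $X,T,y_0$ and $0<\epsilon<1$. In each block let $\bar f$ be $\epsilon$ plus the mean of $f$ over $Q$, and determine $\delta$ from $m=\bar f/\Delta\delta^{3d}$. Then

$$\delta_*=C^{-1}(\epsilon/m)^{1/3d}\leqslant\delta\leqslant Cm^{-1/3d}.$$

In each box $B$ take a plan attaining $\Phi(\omega_B)$. We build from it a surface $\Sigma_B$, writing now $\alpha_t$ for the actual point of the edge $\alpha$ at time $t$.

For each pair $(\alpha,\beta)$ of $\mu_t$, with $\alpha$ ascending, take the ribbon formed by the triangles $[\alpha_t,\alpha_{t+1},\beta_{t+1}]$ and $[\alpha_t,\beta_{t+1},\beta_t]$. By (15) and the definition of $L_v$, its area is at most $(1+Ch)\lambda c$.

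Put $\mu_{-1}=\mu_T=\varnothing$. At each time $t=0,\ldots,T$, the horizontal sides of the ribbons form directed paths and cycles, namely those of $\mu_{t-1}$ and $\mu_t$ superposed. Complete each path by a *closing chord* between its ends. Then attach to every cycle so obtained a disc, mapped as a cone from one of its vertices. These discs lie in horizontal sets of diameter $O(r)$. Their total area is $O(r^2)U$, which is less than $\lambda U$ for large $n$.

The result is an oriented surface $\Sigma_B$ with no closed component. Its characteristic is the number of discs less the number of ribbons, and so

$$-\chi(\Sigma_B)\leqslant\sum_{t=1}^{T-1}D(\mu_{t-1},\mu_t).$$

Its boundary consists of the closing chords and the *runs*, a run being a maximal portion of an edge in the box throughout which it is paired. Each run is a single straight side, however often the partner changes along it. There are at most $U$ runs, and equally many closing chords.

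Let $\Sigma$ be the disjoint union of all the $\Sigma_B$. We have to estimate $\operatorname{wt}(\Gamma-\partial\Sigma)$. Let $\Gamma'$ be $\Gamma$ subdivided at the ends of the pieces, and at all integer times that are not interior to a run. Its sides are runs, unpaired steps in boxes, and a number $N_0$ of *loose* sides belonging to no box. A loose side lies in a piece containing a corner of $\Gamma$, or within $T$ steps of a face of its slab, or on a line whose cell meets the boundary of $Q$. Hence

$$\lambda\,\mathscr EN_0\leqslant nr\{Ch/\delta_*+o(1)\}. \tag{10·2}$$

The closed chain $Z=\Gamma'-\partial\Sigma$ consists of the unpaired steps, the loose sides and the reversed closing chords. Let $\hat Z$ be obtained by rounding those of its vertices which are at integer times, each according to its own block. Let $Z_B$ be obtained by subdividing $\partial\Sigma_B$ at all integer times and rounding. Then $\hat Z=\hat\Gamma-\sum Z_B$, and therefore

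$$\Gamma-\partial\Sigma=(\Gamma-\Gamma')+(Z-\hat Z)-\sum_BZ_B+\hat\Gamma. \tag{10·3}$$

We fill the first three terms in turn. Here $n$ is supposed large, and $C'$ depends only on $k$.

The chain $\Gamma-\Gamma'$ bounds triangles of zero area, fewer in number than the sides of $\Gamma'$.

For $Z-\hat Z$, join each side of $Z$ to its rounded image by two triangles. The segments from the vertices to their images cancel, since the part of $Z$ in any one block has its boundary at ends of pieces, and these do not move. A side has length at most $C'\delta\tau$, and a vertex moves by at most $C'r/\delta$. So each triangle has area at most $C'\lambda$.

The part of $Z_B$ which is not horizontal is $\sum\Theta(\sigma,\sigma')(\sigma-\sigma')$, summed over unordered pairs. Whenever $\Theta(\sigma,\sigma')\neq0$, the two steps are within $C'r/\delta$ of each other, because widths are at most 1. The quadrilateral between them is thus filled by two triangles of area at most $C'\lambda$. Subtract from $Z_B$ the boundaries of these quadrilaterals, with multiplicities $\Theta$. What remains is a closed horizontal chain at each integer time, with at most $U+2\|\Theta\|$ segments in all. We fill each of these chains by a cone, whose triangles have area $O(r^2)=o(\lambda)$.

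Altogether,

$$\operatorname{wt}(\Gamma-\partial\Sigma)\leqslant C'\lambda\sum_B(U+\|\Theta\|)+C'\lambda N_0+\operatorname{wt}(\hat\Gamma).$$

The constant $C'$ does not depend on the plans, and in particular not on $K$. We fix $K=9C'+7$. Lemma 3 then gives

$$F\leqslant(1+Ch)\lambda\sum_B\Phi(\omega_B)+C\lambda(N_0+1)+9\operatorname{wt}(\hat\Gamma).$$

Take expectations, and use Lemma 6, (10·2) and Lemma 9. Since $\Delta\delta^{3d-1}=\bar f^{\,q}\Delta^{1-q}m^{-q}$ and $\delta^{3d/2-1}\leqslant Cm^{-1/3}$, the upper limit of $\mathscr EF/nr$ is at most

$$(1+Ch)\,\frac{\mathscr E\Phi(\omega(m,1))}{TX^dm^q}\sum h|Q|\bar f^{\,q}\Delta^{1-q}+\frac C{\delta_*}\Bigl(h+\sum h\int_Q|f-\bar f|\Bigr)+Cm^{-1/3}.$$

Let $h\to0$. The middle term tends to at most $C\epsilon^qm^{1/3d}$. Now let $\epsilon\to0$. The first sum tends to $I$, by the remark after (10). Taking the infimum over $X,T,y_0$, we obtain (10·1).

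The plan with no pairs shows that $\varphi(1)$ is finite. Hence (10·1) and Lemma 7 show that $\kappa$ is finite. Letting $m\to\infty$ along a suitable sequence in (10·1), and using Lemma 7 again, we get (8).

LEMMA 11. *Under the conditions* (2), *the relation* (3) *holds with probability one, with* $b_k=\frac23\,6^{-1/2}(2^{q-1}\kappa)^{3/2}$.

Choose $\lambda$ so that $6\lambda g=\kappa I\,nr$; this is possible because $0<\kappa I<\infty$. By (6),

$$\tau=\kappa In/6g,\qquad(r/\tau)^2=1/\tau n^{1/d}.$$

So (2) implies (7), both for $\lambda$ and for any fixed multiple of it.

If one corner of $\Gamma$ is moved within $\mathfrak E$, a spanning surface can be adjusted by attaching two triangles, without change of genus. Thus $F$ changes by at most $C$. McDiarmid's inequality (**13**) states that a function of $n$ independent variables, which changes by at most $C$ when any one of them is changed, deviates from its mean by more than $s$ with probability at most $2\exp(-2s^2/nC^2)$. Since $nr^2/\log n\to\infty$, the Borel–Cantelli lemma and (8) give, with probability one,

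$$F(n,t\lambda)/nr\to\kappa I\,t^{1/3}\quad\text{for every rational }t>0. \tag{11·1}$$

From the definitions, $a(n,g)\geqslant F(n,\lambda)-2\lambda g$, and the right-hand side is asymptotic to $\frac23\kappa I\,nr$.

For the opposite inequality take a rational $t>1$, and a surface of area $A$ and genus $g'$ which attains $F(n,t\lambda)$ within $o(nr)$. For every rational $t'>0$,

$$F(n,t'\lambda)\leqslant F(n,t\lambda)+2(t'-t)\lambda g'+o(nr). \tag{11·2}$$

With $t'=1$, (11·1) and (11·2) give

$$\limsup\frac{2\lambda g'}{nr}\leqslant\kappa I\,\frac{t^{1/3}-1}{t-1}<\frac{\kappa I}3=\frac{2\lambda g}{nr}.$$

Hence $g'<g$ for large $n$, and $a(n,g)\leqslant A$. Letting $t'$ decrease to $t$ in (11·2), we find $\liminf2\lambda g'/nr\geqslant\frac13\kappa It^{-2/3}$. Therefore $\limsup A/nr\leqslant\frac23\kappa It^{1/3}$. On letting $t\to1$ we conclude that

$$a(n,g)\sim\tfrac23\kappa I\,nr=\tfrac23(\kappa I\,n^q)^{3/2}(6g)^{-1/2},$$

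which is (3).
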